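\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newenvironment{pf}{\noindent Proof. \quad}{\hfill$\square$\medskip}

\begin{document}
\title{An elementary proof of fluctuation universality for directed solid-on-solid models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Take an $N\times N$ array of independent heights with a common density, conditioned to increase along rows and columns. Fleming and Forrester showed that, about any point of the back row other than its ends, the scaled heights have the finite-dimensional distributions of the Airy process in the limit $N\to\infty$, provided the density is continuous and positive at the limiting height. We give a short, self-contained proof. The joint distribution function is a determinant formed from the operators which send a polynomial to its Taylor polynomials, and the generating function of these operators describes the tossing of independent coins. The Airy limit then follows from the local central limit theorem and the continuity theorem for Laplace transforms. Neither asymptotics of orthogonal polynomials nor steepest descent is needed.
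\end{abstract}

\section{Introduction}
The Airy process \cite{PS02,Jo03} governs the largest eigenvalue of a large Hermitian matrix performing Brownian motion, and also the fluctuations of many curved random interfaces. For a solvable model, a proof of convergence to this process usually has two parts. One computes a correlation kernel, and one then carries out a uniform asymptotic analysis of the oscillatory functions or integrals from which the kernel is built.

Fleming and Forrester \cite{FF11} treated in this way the directed solid-on-solid model, an $N\times N$ array of independent heights with density $h$, conditioned to increase in both coordinate directions. Their main result \cite[Cors.~4.3 and 5.1]{FF11} concerns finitely many heights on the back row, at separations of order $N^{2/3}$ and at a distance of order $N$ from both ends. If $h$ is continuous and positive at the limiting height, their scaled joint distribution converges to that of the Airy process. The proof takes the correlation kernel of the finitized bead process from \cite{FFN12}, and a uniform Airy approximation of Jacobi polynomials with large parameters from Johnstone \cite{Jo08}. It then converts sums of products of these polynomials into integrals.

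With uniform heights the model is also known as the Poissonized square Young tableau. Marchal \cite{Ma16} obtained the edge limit on a single diagonal from known asymptotics of the Jacobi ensemble. Gorin and Rahman \cite{GR19} found a double contour integral kernel for tableaux of any shape, from which limit surfaces and local limits are derived in \cite{BBFM23}. For broad families of related particle systems, including corners processes, Huang, Xu and Xu \cite{HXX26} have recently proved Airy line ensemble limits without exact kernels, by means of loop equations and local laws.

Our aim is to prove the result of \cite{FF11} with a Gaussian limit as the only asymptotic input. The guiding idea is that a spectral projection oscillates, whereas the corresponding heat kernel is positive and easy to approximate. Dean, Le Doussal, Majumdar and Schehr \cite{DLMS15} used this idea to derive the Airy kernel for trapped fermions, by inserting a short time expansion into a Bromwich integral. In our setting the heat kernel is the law of a sum of independent Bernoulli variables. Moreover positivity lets us replace Laplace inversion by the continuity theorem, as in classical Tauberian arguments, and it gives the required tail bound at the same time. A different way around the asymptotics of special functions, through strong convergence of operators, is due to Borodin and Olshanski \cite{BO07}; see \cite{Bo16} for the soft edge. Apart from textbook linear algebra, analysis and probability, we use only the Karlin--McGregor formula and the Laplace transform of the Airy function. The correlation functions of the bead process, whose limit is the intermediate step \cite[Prop.~4.2]{FF11}, are bypassed and not computed here.

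Section 2 fixes the model and the limiting distribution. In Section 3 we express the joint distribution for uniform heights as a finite determinant, and relate its entries to coin tossing. The limit is taken in Section 4, and Section 5 transfers it to a general density. The full statement is Corollary \ref{cU}.

\section{The model and the limiting distribution}
Let $x_{i,j}$ $(1\le i,j\le N)$ be independent with density $h$, conditioned on all the inequalities $x_{i,j}<x_{i,j+1}$ and $x_{i,j}<x_{i+1,j}$. For $1\le l\le 2N-1$, line $l$ consists of the sites with $N-i+j=l$. Its largest height is
$$
y^{(l)}=x_{N,l}\quad (l\le N),\qquad y^{(l)}=x_{2N-l,N}\quad (l\ge N).
$$
We look at lines with $l/N$ close to a fixed $S\in(0,2)$, $S\ne1$. Put
\begin{equation}\label{const}
m=|1-S|,\quad c=\sqrt{S(2-S)},\quad x_0(S)=\frac{1+c}{2},\quad
\sigma=\Big(\frac{m^4}{16c}\Big)^{1/3},\quad \tau=\frac{m^2c}{2\sigma}.
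\end{equation}
The last three are the centring and the scales of \cite{FF11}. Fix real numbers $s_1<\dots<s_n$ and $V_1,\dots,V_n$, and let the integers $l_a$ and the real numbers $v_a$ depend on $N$ in such a way that
\begin{equation}\label{scal}
l_a=NS+(s_a+{\rm o}(1))\,\tau N^{2/3},\qquad
v_a=x_0(l_a/N)+(V_a+{\rm o}(1))\,\sigma N^{-2/3}.
\end{equation}

Write $\chi_A$ for the indicator of $A$. The extended Airy kernel is
\begin{equation}\label{K}
\begin{gathered}
K(a,X;b,Y)=\int_{-\infty}^\infty g_{ab}(u)\Ai(u+X)\Ai(u+Y)\,du,\\
g_{ab}(u)=(\chi_{u>0}-\chi_{s_a<s_b})\,e^{(s_b-s_a)u}.
\end{gathered}
\end{equation}
With $\Omega=\{(a,X):1\le a\le n,\ X>V_a\}$, the probability that the Airy process is at most $V_a$ at time $s_a$ for every $a$ is by definition
\begin{equation}\label{Fred}
\det(1-K)_\Omega=\sum_{k=0}^\infty\frac{(-1)^k}{k!}\int_{\Omega^k}
\det[K(\eta_\alpha;\eta_\beta)]_{\alpha,\beta=1}^k\,d\eta .
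\end{equation}

\section{Exact formulas for uniform heights}
In this section and the next the heights are uniform on $[0,1]$, and $M=2N-1$.

\subsection{Distribution functions and Taylor polynomials}
We work on the space of polynomials in $z$ of degree at most $M$, with the Bernstein basis
$$
B_j(z)=\binom Mj z^j(1-z)^{M-j},\qquad 0\le j\le M.
$$
An operator $T$ is identified with its matrix, defined by $TB_j=\sum_iT(i,j)B_i$. Let
$$
(E^v_kf)(z)=\frac{f^{(k)}(v)}{k!}(z-v)^k,\qquad Q_a=\sum_{k<l_a}E_k^{v_a}.
$$
Thus $Q_af$ is the Taylor polynomial of $f$ at $v_a$ with $l_a$ terms. We begin from the familiar encoding of a tableau by non-colliding Poisson walkers (see e.g.~\cite{Ni14}).

\begin{proposition}\label{p1}
Let $0<v_1<\dots<v_n<1$ and $1\le l_a\le N$. With $R=(1-Q_1)\cdots(1-Q_n)$,
\begin{equation}\label{R}
\Pr(y^{(l_a)}\le v_a,\ a=1,\dots,n)=\det[R(i,j)]_{i,j=0}^{N-1}.
\end{equation}
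\end{proposition}

\begin{pf}
Take $N$ independent rate one Poisson walkers, the $i$-th starting from $N-i$, and let $x_{i,j}$ be the time of the $j$-th jump of walker $i$. Given that each walker jumps $N$ times in $[0,1]$, the rows of this array are independent and uniform subject to being increasing. The walkers avoid each other exactly when the columns increase too. So our model is obtained by conditioning on the event $\mathcal E$ that the walkers do not meet and are at $N,\dots,M$ at time 1. The condition $x_{N,l}\le v$ says that all positions at time $v$ are at least $l$.

Let $W(t)$ be the upper triangular matrix with entries $t^{k'-k}/(k'-k)!$, $0\le k\le k'\le M$. By the Karlin--McGregor formula \cite{KM59}, the probability that the walkers go from one set of positions to another in time $t$ without meeting is $e^{-Nt}$ times the minor of $W(t)$ with these sets as rows and columns. Put $D_a={\rm diag}(\chi_{k\ge l_a})$. By the Markov property and the Cauchy--Binet formula, the probability that both $\mathcal E$ and the event in (\ref{R}) occur is $e^{-N}$ times the minor, with rows $k<N$ and columns $k'\ge N$, of
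\begin{equation}\label{W}
W(v_1)D_1W(v_2-v_1)D_2\cdots D_nW(1-v_n).
\end{equation}

Let $J_tf=((-1)^kf^{(k)}(t))_{k=0}^M$. Taylor's formula says that $W(t-s)=J_sJ_t^{-1}$ and $J_{v_a}^{-1}D_aJ_{v_a}=1-Q_a$. Hence (\ref{W}) equals $J_0RJ_1^{-1}$. The rows $k<N$ of $J_0$ annihilate each $B_i$ with $i\ge N$. The columns $k'\ge N$ of $J_1^{-1}$ are the polynomials $(1-z)^{k'}/k'!$, which lie in the span of the $B_j$ with $j<N$. The minor is therefore the right side of (\ref{R}) times a constant depending only on $N$. The case $n=0$, $R=1$ shows that this constant is $e^N\Pr(\mathcal E)$.
\end{pf}

\subsection{Coin tossing and the kernel}
The generating function $\sum_kr^kE_k^v$ is the dilation $f(z)\mapsto f(v+r(z-v))$. In the Bernstein basis this is a stochastic matrix, and the next result is a consequence.

\begin{proposition}\label{p2}
Let $0<v<1$, $\zeta=v/(1-v)$ and $m_v=2\sqrt{v(1-v)}$. There are real vectors $\phi_k=\phi_k^v$ such that
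\begin{equation}\label{phi}
\sqrt{B_i(v)/B_j(v)}\;E_k^v(i,j)=\phi_k(i)\phi_k(j).
\end{equation}
For $r=e^{-2t}$ with $t>0$, define $\theta,\kappa,\rho$ by
$$
\sinh\theta=m_v\sinh t,\qquad \kappa=\frac{1-(1-r)(1-v)}{1-(1-r)v},\qquad \rho=e^{-\theta}\sinh\theta .
$$
Starting from $M$ coins of which $i$ show heads, turn each over independently with probability $\rho$, and let $q(i,j)$ be the probability that $j$ then show heads. Then
\begin{equation}\label{heat}
\sum_{k=0}^Mr^k\phi_k(i)\phi_k(j)=e^{M(\theta-t)}\kappa^{(i+j-M)/2}\sqrt{q(i,j)q(j,i)}.
\end{equation}
\end{proposition}

\begin{pf}
Consider a second operation on the coins. Each is left alone with probability $r$, and is otherwise tossed afresh with probability $v$ of heads. Let $p(i,j)$ be the probability of passing from $i$ heads to $j$ heads. If the coins initially show heads independently with probability $z$, then afterwards they do so with probability $v+r(z-v)$. Thus
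$$
B_j(v+r(z-v))=\sum_iB_i(z)p(i,j),\qquad\text{that is,}\qquad p=\sum_kr^kE_k^v.
$$
Each coin is reversible with respect to its Bernoulli$(v)$ law, so $B_i(v)p(i,j)=B_j(v)p(j,i)$. Comparing coefficients of $r^k$, we see that the left side of (\ref{phi}) is a symmetric matrix. Being conjugate to $E_k^v$, it is also a projection of rank one. This proves (\ref{phi}), and shows that the left side of (\ref{heat}) is $\sqrt{p(i,j)p(j,i)}$.

Write $p_{\alpha\beta}$ and $q_{\alpha\beta}$ for the transition probabilities of one coin, with 1 for heads and 0 for tails. We have $p_{01}=(1-r)v$, $p_{10}=(1-r)(1-v)$ and $p_{00}p_{11}-p_{01}p_{10}=r$. Hence
$$
p_{01}p_{10}=r\sinh^2\theta,\qquad p_{00}p_{11}=r\cosh^2\theta,\qquad p_{01}/p_{10}=\zeta,\qquad p_{11}/p_{00}=\kappa .
$$
Since $1-\rho=e^{-\theta}\cosh\theta$, these relations say that
$p_{\alpha\beta}=e^{\theta-t}\kappa^{(\alpha+\beta-1)/2}\zeta^{(\beta-\alpha)/2}q_{\alpha\beta}$.
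Multiplying over the coins and summing over the outcomes with $j$ heads gives
$p(i,j)=e^{M(\theta-t)}\kappa^{(i+j-M)/2}\zeta^{(j-i)/2}q(i,j)$, and (\ref{heat}) follows.
\end{pf}

The chain $p$ is the Ehrenfest urn, and the $\phi_k$ are the Krawtchouk functions \cite{KM65}, whose connection with rectangular tableaux is known \cite[\S4]{BO06}. We need nothing about them beyond (\ref{phi}) and (\ref{heat}).

Next we trade the product $R$ for a block matrix. This is a finite-dimensional instance of the passage between path integral and extended kernels in \cite{PS02,BCR15}.

\begin{proposition}\label{p3}
In the setting of Proposition \ref{p1}, let $\zeta_a=v_a/(1-v_a)$. The probability (\ref{R}) equals $\det(1-L)$, where for $1\le a,b\le n$ and $0\le i,j\le M$
\begin{equation}\label{L}
L(a,i;b,j)=(\chi_{i<N}-\chi_{a<b})\Big(\frac{\zeta_b}{\zeta_a}\Big)^{(M/2-i)/2}\sum_{k<l_b}\phi_k^{v_b}(i)\phi_k^{v_b}(j).
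\end{equation}
\end{proposition}

\begin{pf}
Let $P={\rm diag}(\chi_{i<N})$. By (\ref{phi}), $L$ is obtained from the matrix with blocks $(P-\chi_{a<b})Q_b$ on conjugating by the diagonal matrix with entries $\binom Mi^{1/2}\zeta_a^{(i-M/2)/2}$. That block matrix is $FG-U$, where $F$ is the column of $n$ blocks $P$, $G$ is the row $(Q_1,\dots,Q_n)$, and $U$ has blocks $\chi_{a<b}Q_b$. As $\det(1+U)=1$,
$$
\det(1-L)=\det\big(1-G(1+U)^{-1}F\big).
$$
Put $R_a=(1-Q_{a+1})\cdots(1-Q_n)$, so that $R_0=R$ and $R_n=1$. Telescoping gives $R_a+\sum_{b>a}Q_bR_b=1$ for $0\le a\le n$. Thus $(1+U)^{-1}F$ has blocks $R_aP$, and $G(1+U)^{-1}F=(1-R)P$. Finally, $\det(1-P+RP)$ is the determinant in (\ref{R}).
\end{pf}

\section{The scaled limit for uniform heights}
\subsection{The Airy kernel from the central limit theorem}
We will recognise the limit through the identity \cite{Ok02}
\begin{equation}\label{Ok}
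\int_{-\infty}^\infty e^{\lambda Y}\Ai(u+Y)\Ai(u'+Y)\,dY
=e^{\lambda^3/12}\;e^{-\lambda(u+u')/2}\;\frac{e^{-(u-u')^2/4\lambda}}{\sqrt{4\pi\lambda}},\qquad\lambda>0.
\end{equation}
To check it, recall that $\int_{\mathbb R} e^{zY}\Ai(Y)\,dY=e^{z^3/3}$ for ${\rm Re}\,z>0$ \cite[\S9.10]{NIST}. So $e^{\lambda Y/2}\Ai(u+Y)$ has Fourier transform $e^{z^3/3-zu}$, with $z=\lambda/2+\ii\xi$. Since $(z^3+\bar z^3)/3=\lambda^3/12-\lambda\xi^2$, Parseval's formula reduces (\ref{Ok}) to a Gaussian integral.

The heart of the proof is that the three factors on the right of (\ref{heat}) converge to the three factors on the right of (\ref{Ok}). Throughout this subsection $0<S<1$, and $v$ depends on $N$ with $v\to x_0(S)$. Thus $m_v\to m$ and $2v-1\to c$. Introduce the scaled variables
\begin{equation}\label{var}
\ep=\Big(\frac{2c}{mN}\Big)^{1/3}=\frac{m}{2\sigma N^{1/3}},\qquad
u_i=\ep\Big(\frac M2-i\Big),\qquad
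Y_k=\frac\ep c\Big(\frac{M(1-m_v)}2-k\Big).
\end{equation}
Bounds are for all large $N$, with constants $C$ independent of $N$, $i$ and $j$.

\begin{proposition}\label{p4}
Fix $\lambda>0$ and let $\Lambda(i,j)=\ep^{-1}\sum_ke^{\lambda Y_k}\phi_k(i)\phi_k(j)$. If $i,j$ vary with $N$ so that $u_i\to u$ and $u_j\to u'$, then $\Lambda(i,j)$ converges to (\ref{Ok}). Moreover there are $\lambda_N\to\lambda$ such that $\Lambda(i,i)\le Ce^{-\lambda_Nu_i}$ for all $0\le i\le M$.
\end{proposition}

\begin{pf}
Take $t=\lambda\ep/2c$ in (\ref{heat}) and set $\lambda_N=\ep^{-1}\log\kappa$. This gives exactly
$$
\Lambda(i,j)=e^{M(\theta-m_vt)}\;e^{-\lambda_N(u_i+u_j)/2}\;\ep^{-1}\sqrt{q(i,j)q(j,i)}.
$$
From the definitions of $\theta$ and $\kappa$,
$$
\theta=m_vt+\tfrac16m_v(2v-1)^2t^3+{\rm O}(t^5),\qquad \log\kappa=2(2v-1)t+{\rm O}(t^2).
$$
Hence $M(\theta-m_vt)\to\lambda^3/12$ and $\lambda_N\to\lambda$.

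For the third factor, note that $q(i,\cdot)$ is the law of a sum $Z$ of $M$ independent Bernoulli variables. Since $\rho\sim mt$, its mean and variance are
$$
\mathbb EZ=i+(M-2i)\rho=i+{\rm O}(|u_i|),\qquad \Delta^2=M\rho(1-\rho)\sim2\lambda/\ep^2 .
$$
It remains to apply the local central limit theorem, whose short proof we recall. If $\psi$ is the characteristic function of $(Z-\mathbb EZ)/\Delta$, then
$$
\Delta\,q(i,j)=\frac1{2\pi}\int_{-\pi\Delta}^{\pi\Delta}e^{-\ii\xi(j-\mathbb EZ)/\Delta}\psi(\xi)\,d\xi .
$$
On this range $|\psi(\xi)|=\big(1-4\rho(1-\rho)\sin^2(\xi/2\Delta)\big)^{M/2}\le e^{-2\xi^2/\pi^2}$. So $q(i,j)\le C\ep$ for all $i,j$, which gives the stated bound. The central limit theorem gives $\psi(\xi)\to e^{-\xi^2/2}$. By dominated convergence, when $u_i\to u$ and $u_j\to u'$ both $q(i,j)/\ep$ and $q(j,i)/\ep$ tend to $(4\pi\lambda)^{-1/2}e^{-(u-u')^2/4\lambda}$.
\end{pf}

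We now undo the Laplace transform. The continuity theorem \cite{Cu42} states that probability measures on $\mathbb R$ converge weakly to a probability measure $\nu$ if their moment generating functions converge to that of $\nu$, all being finite, on an open interval containing 0.

\begin{proposition}\label{p5}
Let $l$ vary with $N$ so that $Y_l\to V\in\mathbb R$, and let $\Pi(i,j)=\ep^{-1}\sum_{k<l}\phi_k(i)\phi_k(j)$. If $u_i\to u$ and $u_j\to u'$, then
\begin{equation}\label{lim}
\Pi(i,j)\to\int_V^\infty\Ai(u+Y)\Ai(u'+Y)\,dY.
\end{equation}
Moreover, for each $\delta>0$ and all $0\le i,j\le M$,
\begin{equation}\label{bd}
|\Pi(i,j)|\le C\omega(u_i)\omega(u_j),\qquad \omega(u):=\max(e^{-\delta u/2},e^{-\delta u}).
\end{equation}
\end{proposition}

\begin{pf}
Let $\mu_N$ be the positive measure with mass $\ep^{-1}(\phi_k(i)+\phi_k(j))^2$ at each $Y_k$, and let $\mu$ have density $(\Ai(u+Y)+\Ai(u'+Y))^2$. Proposition \ref{p4} gives $\int e^{\lambda Y}d\mu_N\to\int e^{\lambda Y}d\mu$ for every $\lambda>0$. By the continuity theorem, applied after normalisation, the finite measures $e^Y\mu_N$ converge weakly to $e^Y\mu$. As $\mu$ has no atoms and $e^{-Y}$ is bounded on $(V-1,\infty)$, it follows that $\mu_N((Y_l,\infty))\to\mu((V,\infty))$. Now $k<l$ is equivalent to $Y_k>Y_l$, so
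$$
\mu_N((Y_l,\infty))=\Pi(i,i)+2\Pi(i,j)+\Pi(j,j).
$$
This proves (\ref{lim}), first for $i=j$ and then by subtraction in general.

For the bound take $\lambda=3\delta/2$, so that eventually $\delta\le\lambda_N\le2\delta$. Then
$\Pi(i,i)\le e^{-\lambda Y_l}\Lambda(i,i)\le C\omega(u_i)^2$, and (\ref{bd}) follows by the Cauchy--Schwarz inequality.
\end{pf}

\subsection{The joint distribution along the back row}

\begin{cor}\label{cA}
Let the heights be uniform on $[0,1]$, let $S\in(0,2)$ with $S\ne1$, and let $s_1<\dots<s_n$. Under the scaling (\ref{scal}),
$$
\lim_{N\to\infty}\Pr(y^{(l_a)}\le v_a,\ a=1,\dots,n)=\det(1-K)_\Omega .
$$
\end{cor}

\begin{pf}
Transposing the array preserves its law and exchanges $y^{(l)}$ with $y^{(2N-l)}$. It thus replaces $S$ by $2-S$ and each $s_a$ by $-s_a$. The quantities (\ref{const}) are unchanged, while $g_{ab}$ becomes $g_{ba}$, which transposes $K$ and leaves (\ref{Fred}) unchanged. So we may assume $S<1$.

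We first match the scales. For $l<N$ and $v=x_0(l/N)$ we have $m_v=1-l/N$, and at $v=x_0(S)$ we have $dm_v/dv=-2c/m$. Hence (\ref{var}), taken with $v=v_a$, gives
$$
Y_{l_a}=\frac{\ep N}{c}\cdot\frac{2c}m\cdot\sigma N^{-2/3}V_a+{\rm o}(1)=V_a+{\rm o}(1).
$$
Also $x_0'(S)=m/2c$, and $\log(v/(1-v))$ has derivative $4/m^2$ at $x_0(S)$. Hence
$$
t_{ab}:=\frac1{2\ep}\log\frac{\zeta_b}{\zeta_a}
=\frac{\tau N^{-1/3}}{mc\,\ep}(s_b-s_a)+{\rm o}(1)=s_b-s_a+{\rm o}(1).
$$
In particular $v_1<\dots<v_n$ for large $N$, so Proposition \ref{p3} applies. Write $\Pi_b$ for $\Pi$ with $(v,l)=(v_b,l_b)$. Then (\ref{L}) reads
$$
\ep^{-1}L(a,i;b,j)=(\chi_{u_i>0}-\chi_{a<b})e^{t_{ab}u_i}\,\Pi_b(i,j).
$$
By (\ref{lim}), when $u_i\to u\neq0$ and $u_j\to u'$ this converges to
$$
L_\infty(a,u;b,u')=g_{ab}(u)\int_{V_b}^\infty\Ai(u+Y)\Ai(u'+Y)\,dY,
$$
a kernel on $\Gamma=\{1,\dots,n\}\times\mathbb R$.

Choose $\delta>0$ with $3\delta$ less than every gap $s_{a+1}-s_a$. For large $N$ the factor multiplying $\Pi_b$ has modulus at most $\min(1,e^{3\delta u_i})$. So (\ref{bd}) gives
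$$
\ep^{-1}|L(a,i;b,j)|\le Ce^{-\delta|u_i|}\,\omega(u_j)/\omega(u_i).
$$
The ratio of weights cancels from principal minors. By Hadamard's inequality, a $k\times k$ principal minor of $\ep^{-1}L$ is thus bounded in modulus by $k^{k/2}C^k\prod_{\alpha=1}^k e^{-\delta|u_{i_\alpha}|}$. Expand $\det(1-L)$ in principal minors, as in (\ref{Fred}), and regard each $\ep\sum_i$ as the integral of a step function of $u$. Since $\sum_kk^{k/2}C^k/k!$ is finite for every $C$, dominated convergence shows that $\det(1-L)$ tends to the Fredholm series of $L_\infty$ on $\Gamma$.

It remains to see that this series is (\ref{Fred}). We have $L_\infty=\mathcal A\mathcal B$ and $K=\mathcal B\mathcal A$, where
$$
\mathcal A(a,u;b,Y)=g_{ab}(u)\Ai(u+Y),\qquad \mathcal B(b,Y;a,u)=\chi_{a=b}\Ai(u+Y)
$$
for $(a,u)\in\Gamma$ and $(b,Y)\in\Omega$. By the integral form of the Cauchy--Binet formula, the $k$-fold integral in either series equals
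$$
\frac1{k!}\int_{\Gamma^k}\int_{\Omega^k}\det[\mathcal A(\gamma_\alpha;\eta_\beta)]\,\det[\mathcal B(\eta_\alpha;\gamma_\beta)]\,d\eta\,d\gamma .
$$
This integral converges absolutely. Indeed, the integrand is unchanged if we multiply $\mathcal A$ by $e^{-3\delta u/2}$ and $\mathcal B$ by $e^{3\delta u/2}$. Both kernels are then bounded by $e^{3\delta u/2}|\Ai(u+Y)|$, and so are square integrable, because $\int_{\mathbb R} e^{3\delta u}\Ai(u+Y)^2du=Ce^{-3\delta Y}$.
\end{pf}

\section{General height distributions}
The last step is the change of variables already used in \cite{FF11}. Let $H$ be the distribution function of the density $h$, and let $d(S)=\inf\{x:H(x)\ge x_0(S)\}$.

\begin{cor}\label{cU}
Let $S\in(0,2)$ with $S\ne1$, and suppose that $h$ is continuous and positive at the point $d(S)$. Fix $s_1<\dots<s_n$ and $V_1,\dots,V_n$, let $l_a$ be as in (\ref{scal}), and let
\begin{equation}\label{w}
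w_a=d(l_a/N)+\frac{(V_a+{\rm o}(1))\,\sigma}{h(d(S))\,N^{2/3}}.
\end{equation}
Then, for the model with height density $h$,
$$
\lim_{N\to\infty}\Pr(y^{(l_a)}\le w_a,\ a=1,\dots,n)=\det(1-K)_\Omega .
$$
\end{cor}

\begin{pf}
Before conditioning, the variables $H(x_{i,j})$ are independent and uniform on $[0,1]$. Almost surely they are in the same order as the $x_{i,j}$, and $x_{i,j}\le w_a$ if and only if $H(x_{i,j})\le H(w_a)$. The probability in question is therefore that of the uniform model with $v_a=H(w_a)$. The hypothesis on $h$ makes $H$ strictly increasing near $d(S)$, so $d(l_a/N)\to d(S)$. Consequently
$$
v_a-x_0(l_a/N)=\int_{d(l_a/N)}^{w_a}h(x)\,dx=(V_a+{\rm o}(1))\,\sigma N^{-2/3},
$$
and Corollary \ref{cA} applies.
\end{pf}

Corollaries \ref{cA} and \ref{cU} are Corollaries 4.3 and 5.1 of \cite{FF11}. The ${\rm o}(1)$ in (\ref{w}) allows $h(d(S))$ to be replaced by $h(d(l_a/N))$, which is the form used there. The factor $\sigma$ is absent from the final scaling displayed in \cite[\S5]{FF11}, evidently by a misprint, since it appears in the relation from which that scaling is deduced.

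\end{document}
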